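# Truncating a Graphical Granger Model Without Estimating Its Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-course experiments measure $p$ genes at $T$ time points in $n$ replicates, often with $nT$ far below $p$. The truncating lasso selects the order of the underlying autoregression by counting estimated edges, and in this regime it stops after one lag whatever the data. We ask whether the order can nevertheless be determined, with no sparsity assumption. For Gaussian time courses whose genes are independent at the first time point, and for $nT\le p^{1-\eta}$, we show that the smallest detectable sum of squared effects beyond lag $d$ is of order
$$\min\Big\{p,\ \Big(\frac pn\Big)^{d}\Big(\frac p{nT}\Big)^{1/2}\Big\}.$$
An explicit truncation rule attains this rate. Order $d$ can therefore be certified exactly when $n^{2d+1}T\gg p^{2d-1}$. For short time courses this means $n\gg p^{1/3}$ for one lag and $n\gg p^{3/5}$ for two. Doubling the number of replicates is worth as much as making every time course $2^{2d+1}$ times longer.

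## 1 Introduction

Regulatory effects between genes act with a delay, and a model of time-course expression data must specify how long the delays can be. In a graphical Granger model this is the order of a vector autoregression (VAR). For a fixed number of variables it can be chosen by likelihood ratio tests or information criteria (Lütkepohl, 2005; Nielsen, 2006).

For large networks, Shojaie and Michailidis (2010) introduced the truncating lasso, which discards all further lags once one lag has few estimated edges. Later approaches use thresholding (Shojaie et al., 2012), group penalties (Basu et al., 2015) and hierarchical penalties (Nicholson et al., 2020). All of them read the order from estimated coefficients and rely on sparsity. Without sparsity, Tu et al. (2022) obtained sharp rates for learning from many trajectories when $nT\gtrsim p$. They found that a few long trajectories can be worse than many short ones if the system is marginally unstable.

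Some summaries of a model can be estimated with fewer samples than the model itself. Kong and Valiant (2017), following Li et al. (2014), estimated the $k$th spectral moment of a covariance matrix from about $p^{1-2/k}$ samples. The work closest to ours is Kong and Valiant (2018). They estimate the unexplained variance of a regression to accuracy $\epsilon$ from about $p^{1-1/\log(1/\epsilon)}$ samples, when the design covariance is well conditioned but unknown. They also show that the exponent must tend to one as $\epsilon\to0$.

In this paper we ask how many replicates, of what length, are needed to decide where a Granger model should be truncated. We find the minimax rate jointly in $p$, $n$ and $T$. The exponent depends on the order and not on the accuracy. Shojaie and Michailidis close by suggesting that the full time series be exploited, since they regress only its last point. Our result gives the exact gain for order determination: a factor $T^{1/(2d+1)}$ in the number of replicates, even for systems close to white noise.

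Section 2 presents the model and the truncation rule. Section 3 describes the results, and Section 4 their limitations. The formal theorem and its proof are in the Appendix.

## 2 Model and Methods

### 2.1 Graphical Granger Models and Their Order

We observe $n$ independent copies of $X_1,\dots,X_T\in\mathbb R^p$, where
$$X_1\sim N(0,D),\qquad X_t=\sum_{j=1}^{t-1}A_jX_{t-j}+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\Omega).\tag{2.1}$$
The vectors $X_1,\varepsilon_2,\dots,\varepsilon_T$ are independent, and all parameters are unknown. The matrix $D$ is diagonal, as it is in the directed acyclic graph of Shojaie and Michailidis (2010), where genes at the first time point have no parents. The matrices $\Omega$ and $A_j$ may be dense. We set $X_t=0$ for $t\le0$.

Fix $\kappa>1$. We consider all models for which the covariance matrix of $(X_1,\dots,X_T)$ has its eigenvalues in $[1/\kappa,\kappa]$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

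Lag $j$ acts in $T-j$ of the $T-1$ transitions. We therefore measure the effects beyond lag $d\ge1$ by
$$\tau_d=\sum_{j=d+1}^{T-1}\frac{T-j}{T-1}\|A_j\|_F^2 .$$
The order is the smallest $d\ge1$ with $\tau_d=0$. The *minimax separation* $\tau_d^*$ is the infimum of the $\tau>0$ for which some test of $\tau_d=0$ against $\tau_d\ge\tau$ has worst-case error probabilities summing to at most $1/2$.

### 2.2 Truncation by Edge Counts

The truncating lasso regresses each coordinate of $X_T$ on the past. It removes all lags after the first if the estimate of $A_1$ has fewer than $p^2\beta/(T-2)$ nonzero entries, where $\beta$ is a tuning parameter.

A lasso fit with $n$ rows and a continuously distributed design has at most $n$ nonzero coefficients (Tibshirani, 2013). The estimate of $A_1$ thus has at most $np$ edges. If $nT\le\beta p$, truncation occurs after the first lag regardless of the data. We want to know whether any rule can do better in this regime.

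### 2.3 Truncation by Excess Prediction Error

We estimate the prediction error caused by truncating at lag $k$. Define the impulse responses by the formal series $\sum_{h\ge0}\Phi_hz^h=(I-\sum_jA_jz^j)^{-1}$. Then
$$\Phi_h=\operatorname{Cov}(X_{h+1},X_1)D^{-1},\qquad A_j=\sum_{i=1}^j(-1)^{i-1}\sum_{\substack{h_1+\dots+h_i=j\\h_1,\dots,h_i\ge1}}\Phi_{h_1}\cdots\Phi_{h_i}.\tag{2.2}$$

Split the replicates into $4k+1$ groups of size $n_0=\lfloor n/(4k+1)\rfloor\ge5$. A pair of groups yields estimates $\hat\Phi_h=\hat C_h\hat R$ for $h\le k$. Here $\hat C_h$ is the average of $X_{h+1}X_1^\top$ over the first group. The matrix $\hat R$ is diagonal, with $l$th entry $(n_0-2)/\sum X_{1,l}^2$, the sum running over the second group. It is unbiased for $D^{-1}$.

The first $4k$ groups give $2k$ independent copies of these estimates. Define $\hat A_j$ by (2.2), using copy $l$ for the $l$th factor of each product. Define $\tilde A_j$ likewise, using copy $k+l$. The two families are independent and unbiased. Averaging over the last group, put
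$$\hat Q_k=\operatorname{ave}\Big[\frac1{T-1}\sum_{t=2}^T\Big\langle X_t-\sum_{j\le k}\hat A_jX_{t-j},\ X_t-\sum_{j\le k}\tilde A_jX_{t-j}\Big\rangle-\langle X_2,X_2-\hat A_1X_1\rangle\Big].\tag{2.3}$$
The last inner product estimates $\operatorname{tr}\Omega$. The matrices $\hat A_j$ and $\tilde A_j$ are very noisy, but their errors do not bias $\hat Q_k$.

### 2.4 Choice of the Threshold

We show in the Appendix that $E\hat Q_k$ is comparable to $\tau_k$, and that the standard deviation of $\hat Q_k$ is at most a constant times
$$r_k=\Big(\frac pn\Big)^{k}\Big(\frac p{nT}\Big)^{1/2}.$$
We use the threshold $\lambda r_k$. Any slowly diverging $\lambda$, such as $\log p$, makes the probability of overestimating the order vanish. This choice needs no knowledge of $\kappa$ or of the order.

### 2.5 Algorithm and Computational Cost

> **Algorithm 1.** For $k=1,2,\dots$, compute $\hat Q_k$. Return as $\hat d$ the first $k$ with $\hat Q_k\le\lambda r_k$. If $k$ reaches $T-1$, or the groups have fewer than five replicates, return $T-1$.

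Multiplying a vector by $\hat\Phi_h$ takes $O(np)$ operations. For fixed $k$, the statistic (2.3) therefore costs $O(n^2Tp)$, which is linear in the number of genes. The following lemma controls the noise accumulated in these products.

**Lemma 2.1.** *Let $Z_1,\dots,Z_r$ be independent random $p\times p$ matrices with $\|EZ_i\|\le c$ and $\operatorname{Var}\langle B,Z_i\rangle\le v_i\|B\|_F^2$ for all $B$. Then*
$$\operatorname{Var}\operatorname{tr}(Z_1\cdots Z_r)\le\prod_i(c^2+pv_i).$$

*Proof.* Put $Y_i=Z_i-EZ_i$. Applying the hypothesis to each entry of $BY_i$ gives $E\|BY_i\|_F^2\le pv_i\|B\|_F^2$.

Expand the centered trace into terms indexed by the nonempty set $S$ of positions holding a $Y_i$. These terms are uncorrelated. Rotate each into the form $\operatorname{tr}(BY_i)$ with $i\in S$. Its second moment is at most $v_iE\|B\|_F^2$. Removing the factors of $B$ from the right, and using $\|I\|_F^2=p$, bounds this by $c^{2(r-|S|)}\prod_{l\in S}pv_l$. Now sum over $S$. ∎

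## 3 Results

### 3.1 The Minimax Rate

Fix $d\ge1$ and $\eta\in(0,1)$. The theorem in the Appendix shows that
$$\tau_d^*\asymp\min\{p,r_d\}\qquad\text{when }d+2\le T\le(p/n)^{1-\eta}\text{ and }p/n\text{ is large}.\tag{3.1}$$
The lower bound holds even if $D=\Omega=I$ is known and the alternative has order $d+1$. It also holds if the number of edges is nonincreasing in the lag, which is the assumption behind the truncating lasso. That assumption therefore does not improve the rate.

### 3.2 Replicates Versus Time Points

Say that order $d$ can be *certified* if, for every fixed $\epsilon>0$, the hypothesis $\tau_d=0$ can be tested against $\tau_d\ge\epsilon p$ with vanishing errors as $p\to\infty$. Under this alternative the omitted lags carry a fixed share of the total variance. If $nT\le p^{1-\eta}$, the theorem shows that certification is possible if and only if $r_d/p\to0$, that is,
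$$n^{2d+1}T/p^{2d-1}\to\infty .$$

| Order | Condition | Replicates needed for fixed $T$ |
|---|---|---|
| 1 | $n^3T\gg p$ | $n\gg p^{1/3}$ |
| 2 | $n^5T\gg p^3$ | $n\gg p^{3/5}$ |
| 3 | $n^7T\gg p^5$ | $n\gg p^{5/7}$ |

For example, a budget of $nT=\sqrt p$ expression profiles certifies a first-order model exactly when it is spread over $n\gg p^{1/4}$ replicates.

Replicates matter because each contains the beginning of a time course. If the process is instead observed in its stationary state, the same proof shows that no design with $nT\le p^{1-\eta}$ certifies any order, even when $\Omega=I$ is known.

### 3.3 Analysis of a Two-Path Motif

We describe the idea of the lower bound. Let $M$ be the weighted adjacency matrix of two disjoint paths of length $d+1$ from a gene $u$ to a gene $v$. The process $X_t=\varepsilon_t+M\varepsilon_{t-1}$ has $A_j=-(-M)^j$. Its order is $d$ if the two paths cancel, and $d+1$ if the sign of one edge is then reversed.

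The two children of $u$ are correlated, so the shortest cycle of covariances that reveals this sign has length $2d+1$. This accounts for the power $2d+1$ of $n$.

To obtain the dependence on $T$, we replace $2d$ of the edges by subnetworks. Each transmits an effect in one time step, although no short chain of stationary covariances connects its two ends. These $2d$ steps of the cycle can then be seen only near the beginning of a time course.

## 4 Discussion

The order of a graphical Granger model can be determined from far fewer expression profiles than there are genes, without sparsity. The cost is governed by the order itself, and it is paid mainly in replicates.

The result has three limitations. The upper bound uses normality and independence at the first time point. The lower bound uses dense networks, so it does not limit what is possible under sparsity. Finally, the constants in (3.1) are not sharp and depend on $\eta$, and we do not determine the rate for $T=(p/n)^{1-o(1)}$.

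## Appendix

**Theorem (Minimax Rate for Truncation).** *Fix $d\ge1$, $\kappa>1$ and $\eta\in(0,1)$. There are constants $c,C>0$, depending only on these, such that the following hold for all $T\ge d+2$.*

*(i) If $nT\le p$ and $n\ge5(4d+1)$, then for $1\le k\le d$,*
$$\tau_k/\kappa\le E\hat Q_k\le\kappa\tau_k,\qquad \operatorname{Var}\hat Q_k\le Cr_k^2 .$$
*If moreover the order is $d$, and either $d=1$ or $\tau_{d-1}\ge2\kappa\lambda r_{d-1}$, then $P(\hat d\ne d)\le Cd/\lambda^2$.*

*(ii) If $T\le(p/n)^{1-\eta}$ and $p/n\ge C$, then*
$$c\min\{p,r_d\}\le\tau_d^*\le C\min\{p,r_d\}.$$
*The lower bound holds within the models of order at most $d+1$ that have $D=\Omega=I$ and edge counts nonincreasing in the lag.*

*(iii) If the replicates are instead stationary segments of length $T$, with $nT\le p^{1-\eta}$ and $p\ge C$, then $\tau_d^*\ge cp$, even if $\Omega=I$ is known.*

Below, the value of $C$ may change from line to line.

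*Proof of (i).* We have $E\langle X_2,X_2-A_1X_1\rangle=\operatorname{tr}\Omega$. Independence of the groups gives
$$E\hat Q_k=\frac1{T-1}\sum_{t=2}^TE\Big\|\sum_{k<j<t}A_jX_{t-j}\Big\|^2 .$$
By the eigenvalue condition, this lies between $\tau_k/\kappa$ and $\kappa\tau_k$.

A quadratic form in $(X_1,\dots,X_T)$ with matrix $B'$ has variance at most $2\kappa^2\|B'\|_F^2$. Hence every group average of $X_tX_{t'}^\top$ satisfies the hypothesis of Lemma 2.1 with $v=C/n$. For $0\le j,l\le k$, the matrix
$$\hat S_{jl}=\operatorname{ave}\frac1{T-1}\sum_{t=2}^TX_{t-j}X_{t-l}^\top$$
satisfies it with $v=C/(nT)$. Indeed, $\langle B,\hat S_{jl}\rangle$ is an average of forms with $\|B'\|_F^2\le\|B\|_F^2/(T-1)$.

The diagonal entries of $\hat R$ are independent, with means $D_{ll}^{-1}$ and variances $2D_{ll}^{-2}/(n_0-4)$. Therefore
$$\operatorname{Var}\langle B,\hat\Phi_h\rangle=E\operatorname{Var}\big(\langle B\hat R,\hat C_h\rangle\mid\hat R\big)+\operatorname{Var}\langle(E\hat C_h)^\top B,\hat R\rangle\le C\|B\|_F^2/n .$$
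All these matrices have means of norm at most $\kappa^2$.

The first part of (2.3) is a sum of boundedly many traces of products of independent matrices. Each product contains one $\hat S_{jl}$ and at most $2k$ factors $\hat\Phi_h$ or $\hat\Phi_h^\top$. The last term of (2.3) consists of traces with at most two factors. Since $p/n\ge p/(nT)\ge1$, Lemma 2.1 gives $\operatorname{Var}\hat Q_k\le Cr_k^2$.

Under the additional hypotheses, $E\hat Q_d=0$, and $E\hat Q_k\ge\tau_{d-1}/\kappa\ge2\lambda r_k$ for $k<d$. Chebyshev's inequality and a union bound finish the proof. ∎

The lower bounds require three lemmas, which draw on several known ideas. Randomly rotated matrices with matching moments appear in lower bounds for other problems, for example in Kong and Valiant (2018) and Musco et al. (2026). We also use switching of signed graphs (Zaslavsky, 1982), Hermite expansions of likelihood ratios (see Kunisky et al., 2019), and Lindeberg's device of replacing one summand at a time.

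### A.1 A Link Hidden from Stationary Covariances

Give each gene an integer height. Call a matrix $M$ *layered* if $M_{vw}\neq0$ only when $v$ is one level above $w$. The stationary autocovariances of the VAR(1) with matrix $M$ and identity noise are the finite sums
$$\Gamma_h=\sum_{i,j\ge0,\ i-j=h}M^i(M^\top)^j=\Gamma_{-h}^\top .$$
The $(v,w)$ entry vanishes unless the height of $v$ minus that of $w$ is $h$ and the two genes have a common ancestor. A gene counts as its own ancestor. For $\mathbf h=(h_1,\dots,h_j)$, write $\Gamma_{\mathbf h}=\Gamma_{h_1}\cdots\Gamma_{h_j}$.

**Lemma A.1.** *For every $K$ there is a finite set of genes with heights, including an input at height $0$ and an output at height $1$, with the following property. For every $\theta>0$ it carries a layered matrix $M$ with $\|M\|\le3\theta$ such that, for some $\gamma>0$,*
$$Me_{\rm in}=\gamma e_{\rm out},\qquad Me_{\rm out}=0,\qquad e_{\rm out}^\top\Gamma_{\mathbf h}e_{\rm in}=0\ \text{ for all }\mathbf h\text{ of length at most }K .$$

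*Proof.* For $\mathbf h$ of length $j\ge1$ and sum zero, define a *zigzag* as follows. Take distinct genes $o_0,\dots,o_j$, with $o_i$ at height $-(h_1+\dots+h_i)$. For each $i\ge1$, add a source one level below the lower of $o_{i-1}$ and $o_i$. Join it to both by directed paths through new genes, with all edge weights $\theta$. Call these two paths the $i$th valley.

Genes with a common ancestor lie in a common valley. Any walk contributing to the $(o_0,o_j)$ entry of a product $\Gamma_{\mathbf g}$ must therefore visit every $o_i$. Among sequences $\mathbf g$ of length at most $j$, this entry is consequently nonzero exactly when $\mathbf g=\mathbf h$.

We now build a network and two vectors $f,x$, supported at height $0$, such that
$$f^\top x=1,\qquad Mx=0,\qquad f^\top\Gamma_{\mathbf h}x=0\ \text{ for all }\mathbf h\text{ of length }1,\dots,K.\tag{A.1}$$
Start with one isolated gene and $f=x=1$. At stage $j=1,\dots,K$, list the finitely many $\mathbf h$ of length $j$ and sum zero with every $|h_i|$ at most the current range of heights. All other sequences of length $j$ already have $f^\top\Gamma_{\mathbf h}x=0$.

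For each listed $\mathbf h$, add a disjoint copy of its zigzag. Extend $x$ by $e_{o_j}$, and extend $f$ by the multiple of $e_{o_0}$ that makes $f^\top\Gamma_{\mathbf h}x=0$. No other sequence of length at most $j$ is affected. The first two conditions in (A.1) persist, because $o_0\ne o_j$ and $o_j$ has no children. This proves (A.1). The genes and heights do not depend on $\theta$. All in-degrees and out-degrees are at most two, so $\|M\|\le2\theta$.

Rescale so that $\|x\|=1$ and $\|f\|=\theta$, and put $\gamma=f^\top x>0$. Add the output gene at height $1$, with row $f^\top$ and zero column. The new autocovariance at lag $h$ sends a vector $y$ on the old genes to
$$\Gamma_hy+(f^\top\Gamma_{h-1}y)\,e_{\rm out}.$$
By (A.1) and induction, a product of at most $K$ of these applied to $x$ has no output coordinate. Finally, rotate the coordinates at height $0$ so that $x$ becomes a coordinate vector $e_{\rm in}$. ∎

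### A.2 Two Motifs of Different Orders

Fix $K=\lceil2d/\eta\rceil\ge3$. Take a gene $u$ at height $0$, genes $a_i,b_i$ at height $i$ for $1\le i\le d$, and a gene $v=a_{d+1}=b_{d+1}$ at height $d+1$.

At each level $i=1,\dots,d$, insert two copies of the network of Lemma A.1. One has input $a_i$ and output $a_{i+1}$, and the other has input $b_i$ and output $b_{i+1}$. Their remaining genes are new. Call these copies *hidden links*. At level $0$, for a sign $s=\pm1$, insert the *base link* on $\{u,a_1,b_1\}$, with matrix
$$\theta(e_{a_1}+se_{b_1})e_u^\top .$$
The $2d+1$ links form a ring in which neighbors share one gene. Let $m$ be the total number of genes and $R$ the range of heights. Neither depends on $\theta$.

Let $M_g$ be the $m\times m$ matrix of link $g$, and let $M_{(i)}$ be the sum of these matrices at level $i$. The *motif* with sign $s$ is the model with $D=\Omega=I$ and
$$I-\sum_jA_jz^j=(I-zM_{(d)})\cdots(I-zM_{(1)})(I-zM_{(0)}).\tag{A.2}$$
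Lemma A.1 gives
$$A_je_u=(-1)^{j-1}\theta\gamma^{j-1}(e_{a_j}+se_{b_j})\quad(j\le d+1),\qquad A_{d+1}=(-1)^d(1+s)\theta\gamma^de_ve_u^\top.\tag{A.3}$$
The order is thus $d$ for $s=-1$ and $d+1$ for $s=+1$.

Call $a_1$ and $b_1$ the outputs of the base link. Every $M_g$ has zero columns at its outputs. A gene shared by two links is an output of the lower one, or of both if their levels agree. Hence, for $g\ne g'$, we have $M_gM_{g'}^\top=0$, and also $M_gM_{g'}=0$ whenever the level of $g$ is at most that of $g'$. Inverting (A.2) gives $\Phi_i=\sum_gM_g^i$ for $i\ge1$, and
$$\Phi_i\Phi_j^\top=\sum_gM_g^i(M_g^\top)^j\qquad\text{for }(i,j)\ne(0,0).\tag{A.4}$$
In particular, $\Phi_i=0$ for $i>R$. Writing $\varepsilon_1=X_1$, we have $X_t=\sum_{i=1}^t\Phi_{t-i}\varepsilon_i$, so
$$\operatorname{Cov}(X_t,X_{t'})=1_{\{t=t'\}}I+G_{t-t'}+H_{t,t'},\tag{A.5}$$
where
$$G_h=\sum_{\substack{i-j=h\\(i,j)\neq(0,0)}}\Phi_i\Phi_j^\top,\qquad H_{t,t'}=-\sum_{i\ge0}\Phi_{t+i}\Phi_{t'+i}^\top .$$
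Call the $G_h$ with $|h|\le R$ *stationary letters*, and the $H_{t,t'}$ with $1\le t,t'\le R$ *initial letters*. All others vanish. Each family is closed under transposition. For a stationary segment, (A.5) holds without the initial letters.

Call a sequence of letters *light* if its length is at most $2d$, or if its length is at most $K$ and it contains at most $2d-1$ initial letters.

**Lemma A.2.** *The trace of the product of a light sequence is the same for both signs $s$.*

*Proof.* By (A.4), each letter is a sum of components, one supported on each link. Let $F_w=I-2e_we_w^\top$. Changing $s$ conjugates the components of the base link by $F_{b_1}$.

This change can be moved to any hidden link $g$. Go around the ring from $b_1$, away from the base link. Conjugate all letters by the diagonal matrix that negates $b_1$ and all genes of the links met before $g$. Traces are unchanged. The components for the two signs now agree outside $g$. On $g$ they differ by conjugation with $F_w$, where $w$ is one end of $g$.

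Suppose the length is at most $2d$, and expand every letter into components. Each term omits one of the $2d+1$ links. Placing the sign change on that link shows that the trace of the term does not depend on $s$.

In the other case, expand only the initial letters. In each term, some hidden link $g$ is used by none of them. Move the sign change to an end $w$ of $g$, and let $w'$ be the other end.

Let $\mathcal S_j$ be the span of all products of at most $j$ stationary components of $g$ applied to $e_w$, so that $\mathcal S_0=\mathbb Re_w$. These components are the matrices $\Gamma_h-1_{\{h=0\}}I$ of the link. Lemma A.1, transposed if necessary, gives $\mathcal S_K\perp e_{w'}$. Hence the spaces $\mathcal E_j=\mathcal S_j\ominus\mathcal S_{j-1}$, for $1\le j\le K$, are supported on genes belonging only to $g$.

The stationary components of $g$ map $\mathcal S_j$ into $\mathcal S_{j+1}$ and are closed under transposition. They are therefore block tridiagonal with respect to
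$$\mathbb Re_w,\ \mathcal E_1,\ \dots,\ \mathcal E_K,\ \mathcal S_K^\perp .$$
Merge the first and last spaces into $\mathcal E_0$. Components of other links have only a $(0,0)$ block. Every factor in our term thus has nonzero blocks only between equal or adjacent indices of the cycle $0,1,\dots,K,0$. The sign change negates exactly the blocks $(0,1)$ and $(1,0)$.

The trace is a sum over closed walks of length at most $K$ on this cycle, with pauses allowed. Such a walk misses one of the $K+1$ edges, so it crosses every edge an even number of times. The signs cancel. ∎

### A.3 The Information in One Motif

Put $N=nT$. By (A.5), the $m\times N$ data array of a motif has covariance $I+\Delta_s$, where
$$\Delta_s=\sum_{\text{letters }L}L\otimes P_L .$$
The $N\times N$ zero–one matrix $P_L$ marks the pairs of observations in which $L$ appears. It does not depend on $s$, and $\|P_L\|\le1$. Moreover,
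$$\|P_L\|_F^2\le N\ \text{ for stationary letters},\qquad \|P_L\|_F^2\le n\ \text{ for initial letters}.\tag{A.6}$$
All letters tend to zero with $\theta$. We can therefore fix $\theta>0$, independently of $p$, $n$ and $T$, so that
$$\|\Delta_s\|\le\sum_L\|L\|\le\min\{(2m)^{-1/2},\,1-1/\kappa\}.\tag{A.7}$$
In particular, both motifs satisfy the eigenvalue condition of Section 2.1.

Add $q-m$ independent standard white-noise genes to the motif, and apply one Haar orthogonal matrix to all $N$ observed vectors. Let $\mathbb Q_s$ be the law of the resulting data.

**Lemma A.3.** *If $mN\le q$, then*
$$\operatorname{TV}(\mathbb Q_+,\mathbb Q_-)^2\le C\Big[\Big(\frac nq\Big)^{2d}\frac Nq+\Big(\frac Nq\Big)^{K+1}\Big].$$
*For stationary segments the first term can be omitted.*

*Proof.* For symmetric $\Delta$ with $\|\Delta\|<1$, let $\Lambda_\Delta$ be the density of $N(0,I+\Delta)$ with respect to $N(0,I)$. In $L^2(N(0,I))$, Gaussian integration gives
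$$\langle\Lambda_\Delta,\Lambda_{\Delta'}\rangle=\det(I-\Delta\Delta')^{-1/2}.$$
The generating function of the Hermite tensors gives the orthogonal expansion
$$\Lambda_\Delta=\sum_{r\ge0}\Lambda_\Delta^{(r)},\qquad \Lambda_\Delta^{(r)}=\frac{\langle\Delta^{\otimes r},\mathrm{He}_{2r}\rangle}{2^rr!}.$$
Thus $\langle\Lambda^{(r)}_\Delta,\Lambda^{(r)}_{\Delta'}\rangle$ is the coefficient of $\rho^r$ in $\det(I-\rho\Delta\Delta')^{-1/2}$. Also, for any tensor $S$,
$$\|\langle S,\mathrm{He}_{2r}\rangle\|_{L^2}^2\le(2r)!\,\|S\|_F^2\le(2^rr!)^2\|S\|_F^2.\tag{A.8}$$

Let $U,U'$ be independent uniform $q\times m$ matrices with orthonormal columns, and put $\Delta_{s,U}=(U\otimes I)\Delta_s(U\otimes I)^\top$. The density of $\mathbb Q_s$ is $\bar\Lambda_s=E\Lambda_{\Delta_{s,U}}$.

Let $W=U^\top U'$. The squared norm of each column of $W$ has the $\mathrm{Beta}(m/2,(q-m)/2)$ law. With $(a)_r$ denoting the rising factorial, convexity gives
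$$E\|W\|_F^{2r}\le m^r\frac{(m/2)_r}{(q/2)_r}.\tag{A.9}$$

*Degrees $r>K$.* The matrix $\Delta_{s,U}\Delta_{s,U'}$ has at most $mN$ nonzero eigenvalues. They are eigenvalues of $\Delta_s(W\otimes I)\Delta_s(W^\top\otimes I)$, so by (A.7) their moduli are at most $\|W\|_F^2/(2m)$. Comparing power series coefficients and using (A.9),
$$\|\bar\Lambda_s^{(r)}\|_{L^2}^2\le\frac{(mN/2)_r}{(q/2)_r}\cdot\frac{(m/2)_r}{2^r\,r!}.$$
The first ratio is nonincreasing in $r$, because $mN\le q$. It is at most $C(N/q)^{K+1}$ at $r=K+1$. The second ratio sums over $r$ to $2^{m/2}$. These degrees therefore contribute at most $C(N/q)^{K+1}$ to $\|\bar\Lambda_+-\bar\Lambda_-\|_{L^2}^2$.

*Degrees $1\le r\le K$.* By (A.8), it suffices to bound $\|E\Delta_{+,U}^{\otimes r}-E\Delta_{-,U}^{\otimes r}\|_F^2$. Up to the ordering of indices,
$$E\Delta_{s,U}^{\otimes r}=\sum_{L_1,\dots,L_r}\Big(E\bigotimes_iUL_iU^\top\Big)\otimes\bigotimes_iP_{L_i},$$
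and the number of terms is bounded.

The tensor in parentheses is invariant under the orthogonal group. By the first fundamental theorem of invariant theory (Weyl, 1939), the invariant tensors are spanned by products of Kronecker deltas over pairings of the indices. An invariant tensor is therefore determined by its complete contractions.

Since $U^\top U=I$, each contraction here is a product of traces in which every $L_i$, or its transpose, occurs once. If $(L_1,\dots,L_r)$ is light, so is the sequence in each of these traces. By Lemma A.2, the light terms are the same for both signs.

Every other term has $r\ge2d+1$ and at least $2d$ initial letters. By (A.9),
$$\Big\|E\bigotimes_iUL_iU^\top\Big\|_F^2=E\prod_i\operatorname{tr}(L_i^\top WL_iW^\top)\le E\|W\|_F^{2r}\le Cq^{-r}.$$
By (A.6), the squared norm of the whole term is at most
$$Cq^{-r}n^{2d}N^{r-2d}\le C(n/q)^{2d}(N/q).$$
For stationary segments there are no such terms. The lemma follows from $2\operatorname{TV}(\mathbb Q_+,\mathbb Q_-)\le\|\bar\Lambda_+-\bar\Lambda_-\|_{L^2}$. ∎

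### A.4 Proof of Parts (ii) and (iii)

*Upper bound.* Every model satisfies
$$\tau_d\le\sum_{j<T}\|A_j\|_F^2\le\kappa E\|X_T\|^2\le\kappa^2p,$$
so $\tau_d^*\le\kappa^2p$. If $n\ge5(4d+1)$, part (i) and Chebyshev's inequality give $\tau_d^*\le Cr_d$. For smaller $n$ we have $r_d\ge p/n^d\ge p/C$, and the first bound suffices.

*Lower bounds.* Let $1\le\nu\le p/(2m)$ be an integer. For $0\le i\le\nu$, form a network from $i$ motifs with $s=+1$, $\nu-i$ motifs with $s=-1$, and $p-\nu m$ white-noise genes. Apply a Haar orthogonal matrix $O$ to the genes, and let $\mathbb P_i$ be the law of the data.

Given $O$, this is a model in our class, with $D=\Omega=I$ and coefficients $OA_jO^\top$. Under $\mathbb P_0$ its order is $d$. Under $\mathbb P_\nu$ its order is $d+1$, and (A.3) and $T\ge d+2$ give
$$\tau_d\ge\frac{4\theta^2\gamma^{2d}}{d+1}\,\nu.\tag{A.10}$$

Up to the order of the model, each $A_j$ is nonzero by (A.3), and it is nilpotent because it raises heights. It is therefore neither scalar nor skew-symmetric. Each entry of $OA_jO^\top$ is then a nonzero analytic function of one or two rows of $O$, so almost surely none of them vanishes. The edge counts are $p^2,\dots,p^2,0,\dots,0$, which are nonincreasing.

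The laws $\mathbb P_{i-1}$ and $\mathbb P_i$ differ in one motif. By invariance of Haar measure, neither law changes if that motif and the white-noise genes are first rotated together by an independent Haar matrix. This rotation acts in dimension $q=p-(\nu-1)m\ge p/2$. The two laws are thus images of $\mathbb Q_-$ and $\mathbb Q_+$ under the same Markov kernel, and
$$\operatorname{TV}(\mathbb P_0,\mathbb P_\nu)\le\nu\operatorname{TV}(\mathbb Q_+,\mathbb Q_-).$$
In both (ii) and (iii), the condition $mN\le q$ holds once the constant $C$ in the hypothesis is large.

In (ii) we have $N/p\le(n/p)^\eta$, so $(N/p)^K\le(n/p)^{2d}$. Lemma A.3 gives $\operatorname{TV}(\mathbb P_0,\mathbb P_\nu)\le C\nu/r_d$. Take $\nu=\lfloor c_1\min\{p,r_d\}\rfloor$, with $c_1\le1/(2m)$ small enough that this distance is at most $1/4$. For large $p/n$ we have $\nu\ge1$. Every test then has error probabilities summing to at least $3/4$, and (A.10) proves the lower bound.

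In (iii), Lemma A.3 gives $\operatorname{TV}(\mathbb P_0,\mathbb P_\nu)\le C\nu p^{-\eta(K+1)/2}\le Cp^{-\eta/2}$. Take $\nu=\lfloor p/(2m)\rfloor$ and apply (A.10). ∎

## References

Basu, S., Shojaie, A. and Michailidis, G. (2015). Network Granger causality with inherent grouping structure. *J. Mach. Learn. Res.* 16, 417–453.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45, 2218–2247.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). On sketching matrix norms and the top singular vector. *SODA*.

Lütkepohl, H. (2005). *New Introduction to Multiple Time Series Analysis*. Springer.

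Musco, C., Musco, C., Shah, R., Urschel, J. and West, N. (2026). Spectral density estimation for normal matrices. arXiv:2605.31430.

Nicholson, W. B., Wilms, I., Bien, J. and Matteson, D. S. (2020). High dimensional forecasting via interpretable vector autoregression. *J. Mach. Learn. Res.* 21.

Nielsen, B. (2006). Order determination in general vector autoregressions. In *Time Series and Related Topics*, IMS, 93–112.

Shojaie, A., Basu, S. and Michailidis, G. (2012). Adaptive thresholding for reconstructing regulatory networks from time-course gene expression data. *Stat. Biosci.* 4, 66–83.

Shojaie, A. and Michailidis, G. (2010). Discovering graphical Granger causality using the truncating lasso penalty. *Bioinformatics* 26, i517–i523.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.* 7, 1456–1490.

Tu, S., Frostig, R. and Soltanolkotabi, M. (2022). Learning from many trajectories. arXiv:2203.17193.

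Weyl, H. (1939). *The Classical Groups*. Princeton University Press.

Zaslavsky, T. (1982). Signed graphs. *Discrete Appl. Math.* 4, 47–74.
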